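# Eventually Non-Oscillatory Extremum Seeking and Its Logarithmic Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the oscillations of extremum seeking can be made to stop after a finite time, and we determine what this costs. We consider smooth, locally exponentially stable plants with $n$ inputs and white measurement noise. The steady-state map is assumed to have a nondegenerate maximum inside a known compact convex set, on which it increases along segments toward the maximizer. The proposed scheme probes the plant with a monotone signal. If the scheme starts slowly enough and the plant starts near equilibrium, then almost surely the reference converges exactly to the maximizer, the output is eventually increasing, and the reference eventually meets every hyperplane at most $n$ times, which is the least possible number. For any chosen $\gamma>2(n-1)$, the loss accumulated up to time $T$ is $O(\sqrt T(\ln T)^\gamma)$. For $n\ge2$ and nonzero noise, no causal controller with bounded continuous references combines this non-oscillation property with $\gamma=2(n-1)$, even on quadratic static maps. An oscillating scheme, in contrast, attains every $\gamma>0$.

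## 1 Introduction

Extremum seeking control (ESC) adjusts the reference of an unknown plant, using one measured performance output, until the steady-state output is maximal. In the classical schemes of Krstic and Wang [1] and Tan et al. [2], a sinusoid is added to the reference and the response is demodulated to obtain the gradient. The plant therefore continues to oscillate after the maximum has been found.

**Motivation:** Many schemes reduce these oscillations by letting the amplitude of the sinusoid decay. Tan et al. [3] prescribe the decay, while Moase et al. [4] and Wang et al. [5] generate it by feedback. Our starting point is the work of Bhattacharjee and Subbarao [6], where a measure of the gradient sets the rate of decay. Convergence there is only practical, and the loop has a manifold of equilibria at zero amplitude (cf. Atta and Guay [7]). Exact convergence with vanishing oscillations was obtained by Haring and Johansen [8], by Abdelgalil and Taha [9] and, at an exponential rate, by Yilmaz et al. [10].

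All of these schemes keep an oscillatory carrier in the loop for all time. They leave open whether oscillation is needed at all. With one input, a monotone approach to the maximum is plausible. With several coupled inputs and a noisy output, the slope must be measured again and again in every direction, which seems to force the reference to keep moving back and forth.

Hunnekens et al. [11] dispense with the dither by fitting a gradient to past data, but do not bound the number of reversals. The closest results come from bandit optimization with monotone decisions. Chen [12] treats scalar unimodal maps. Salem et al. [13] obtain a loss of order $\sqrt T$, up to logarithms, for a class of smooth separable static costs whose terms are measured separately. These works impose monotonicity from the start, which we do not. However, they constrain only the individual coordinates, and a staircase with monotone coordinates still oscillates in oblique directions.

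**Contribution:** We delete the sinusoid and keep only its decaying amplitude. Each input is probed by a decreasing signal $t^{-1/4}(\ln t)^{\beta_j}$. Distinct exponents $\beta_j$ bend the path slightly, and this bending reveals the whole gradient.

Theorem 1 applies to smooth, locally exponentially stable plants under the unimodality condition of Assumption 3, with a slow start near equilibrium. It gives exact convergence, finitely many reversals, and an eventually non-oscillatory reference. The loss is $O(\sqrt T(\ln T)^\gamma)$ for any $\gamma>2(n-1)$.

Theorem 2 shows that, for $n\ge2$ and nonzero noise, this range of $\gamma$ cannot be enlarged, even to its endpoint. It also shows that merely having finitely many reversals, with a reference that never rests, already forces $\gamma>2$. To our knowledge, both the multi-input existence result and the threshold are new.

Several tools are classical. Measurements and updates alternate as in Kiefer and Wolfowitz [14] and Teel and Popović [15], and the demodulators are modulating functions in the sense of Shinbrot [16]. We use Pólya's Wronskian criterion [17], a form of Mühlbach's recurrence for divided differences [18], and Milnor's method of averaging over directions [19]. The tradeoff between loss and information also underlies the $\sqrt T$ lower bounds of Cope [20] and Shamir [21].

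**Organization:** Section 2 sets up the problem. Section 3 presents the scheme and the theorems, Section 4 works through two examples, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Preliminaries and problem formulation

After any inner feedback $u=\alpha(x,\theta)$ has been substituted, the plant is

$$\dot x=F(x,\theta),\qquad y=h(x,\theta), \tag{1}$$

with state $x\in\mathbb R^m$, reference $\theta\in\mathbb R^n$, and output $y\in\mathbb R$. The maps $F$ and $h$ are smooth and unknown. Static maps correspond to $m=0$. From a starting time $t_0>0$, the controller observes

$$dY=y\,dt+\sigma\,dW, \tag{2}$$

where $W$ is a standard Brownian motion and $\sigma\ge0$.

**Assumption 1.** There is a smooth map $l:\mathbb R^n\to\mathbb R^m$ with $F(l(\theta),\theta)=0$ for all $\theta$.

**Assumption 2.** Every equilibrium $l(\theta)$ is locally exponentially stable, that is, $A(\theta)=\partial_xF(l(\theta),\theta)$ is Hurwitz.

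The objective function is $J(\theta)=h(l(\theta),\theta)$.

**Assumption 3.** A compact convex set $\Theta$ is known whose interior contains a point $\theta^\star$ with $\nabla J(\theta^\star)=0$, $\nabla^2J(\theta^\star)<0$, and

$$\langle\nabla J(\theta),\theta-\theta^\star\rangle<0\qquad\text{for all }\theta\in\Theta\setminus\{\theta^\star\}.$$

Concavity is not required. At a nondegenerate maximum, as assumed in [1] and [6], the last inequality holds on every sufficiently small ball around $\theta^\star$. We measure performance by the accumulated loss

$$R(T)=\int_{t_0}^T|J(\theta^\star)-y(t)|\,dt .$$

Let $g$ be a real function on an interval $I$. For a finite increasing sequence of times in $I$, count the sign changes among the successive nonzero increments of $g$. The supremum of this count is the number of *reversals* $N(g;I)$.

**Definition 1.** A continuous reference $\theta:[t_0,\infty)\to\mathbb R^n$

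- has *finitely many reversals* if $\sup_{|v|=1}N(\langle v,\theta\rangle;[t_0,\infty))<\infty$;
- is *eventually non-oscillatory* if there is a time $t_*$ such that, for every $v\ne0$ and every $d\in\mathbb R$, the equation $\langle v,\theta(t)\rangle=d$ has at most $n$ solutions $t\ge t_*$.

Any $n$ points lie on a hyperplane, so the number $n$ cannot be lowered. For $n=1$ the second property means eventual strict monotonicity, and for $n=2$ it means that the tail of the path is a convex arc. It is how a linear system with distinct negative real poles behaves when all its modes are excited.

We use the following classical fact.

**Pólya's criterion** [17]. Let $g_1,\dots,g_n$ be $C^n$ on an interval. If the Wronskian of $g_1,\dots,g_j$ has no zero there for each $j\le n$, then every nontrivial linear combination of $g_1,\dots,g_n$ has at most $n-1$ zeros there.

By this criterion and Rolle's theorem, a smooth reference can fail to be eventually non-oscillatory only if one of the Wronskians of $\dot\theta_1,\dots,\dot\theta_j$ vanishes at arbitrarily large times.

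## 3 Main results

Fix $\gamma>2(n-1)$. Choose an integer $r\ge\gamma$ and exponents $\beta_j$, and define $q$ and $\eta$, as follows:

$$\frac\gamma2=\beta_1>\dots>\beta_n>n-1,\qquad q=r+n,\qquad \eta=\frac{\beta_n-n+1}{q+n+2}. \tag{3}$$

The scheme runs in the logarithmic time $\tau=\ln t$, and we write $D=d/d\tau$. Starting from $\tau_0=\ln t_0>\max\{1,2\gamma\}$, set

$$\Delta_k=\tau_k^{-\eta},\qquad \tau_{k+1}=\tau_k+2\Delta_k .$$

We call $[\tau_k,\tau_k+\Delta_k]$ the $k$th *measurement phase* and $[\tau_k+\Delta_k,\tau_{k+1}]$ the $k$th *update phase*.

- **Excitation.** The reference is
$$\theta=\hat\theta+a,\qquad a_j=e^{-\tau/4}\tau^{\beta_j}=t^{-1/4}(\ln t)^{\beta_j}. \tag{4}$$

- **Demodulation.** Fix a smooth probability density $\psi$ with compact support in $(0,1)$, and put $\psi_k(\tau)=\Delta_k^{-1}\psi((\tau-\tau_k)/\Delta_k)$. Let $M_k$ be the vector with components
$$M_{k,i}=L_i(-D)\psi_k,\qquad L_i(z)=z\left(z+\tfrac12\right)^r\left(z+\tfrac14\right)^i,\qquad 0\le i<n. \tag{5}$$
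During the measurement phase, compute
$$\xi_k=\int M_k(\ln t)\,\frac{dY(t)}t,\qquad B_k=\int M_k\,a^{\mathsf T}d\tau . \tag{6}$$
The matrix $B_k$ does not depend on the plant.

- **Update.** With $\hat\theta_0\in\Theta$ and $\Pi_\Theta$ the Euclidean projection onto $\Theta$, set
$$\hat\theta_{k+1}=\Pi_\Theta\big(\hat\theta_k+\sqrt{\Delta_k}\,B_k^{-1}\xi_k\big). \tag{7}$$
During the measurement phase, $\hat\theta=\hat\theta_k$. During the update phase,
$$\hat\theta=\hat\theta_k+\chi\Big(\frac{\tau-\tau_k-\Delta_k}{\Delta_k}\Big)(\hat\theta_{k+1}-\hat\theta_k). \tag{8}$$
Here $\chi$ is the polynomial with $\chi(0)=0$, $\chi(1)=1$, and $\chi'(s)$ proportional to $s^{n+1}(1-s)^{n+1}$. Thus $\theta$ is of class $C^{n+1}$.

**Remark 1.** The estimate $\hat\theta$ is frozen whenever data are collected, so the decreasing signals $a_j$ are the only source of gradient information. In (5), the factor $z$ removes the unknown value of $J$. The factor $(z+\frac12)^r$ suppresses the quadratic terms, and the factors $(z+\frac14)^i$ separate the partial derivatives. The scheme uses neither $\sigma$ nor any bound on the Hessian.

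**Theorem 1.** *Let Assumptions 1–3 hold, and choose the parameters as in (3). There exist $\delta>0$ and $\bar t$ with the following property. For all $t_0\ge\bar t$, $\sigma\ge0$, $\hat\theta_0\in\Theta$, and $|x(t_0)-l(\theta(t_0))|\le\delta$, the closed loop (1), (2), (4)–(8) is defined for all $t\ge t_0$, and almost surely:*

*(i) $\theta_j(t)=\theta_j^\star+t^{-1/4}\big((\ln t)^{\beta_j}+O(1)\big)$ for each $j$, and $x(t)\to l(\theta^\star)$.*

*(ii) The reference is eventually non-oscillatory, has finitely many reversals, and is not constant on any interval.*

*(iii) The output $y$ is eventually strictly increasing, with limit $J(\theta^\star)$. Every smooth scalar signal $\varphi(x,\theta)$ whose steady-state value $\varphi(l(\theta),\theta)$ has nonzero gradient at $\theta^\star$ is eventually strictly monotone.*

*(iv) $R(T)=O(\sqrt T(\ln T)^\gamma)$.*

*The bound in (iv) also holds for $\mathbb E R(T)$. For static maps, $\bar t$ does not depend on the map.*

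**Proof.** See Appendix A. ∎

**Remark 2.** A large $t_0$ makes the reference slow. It plays the role of the small dither frequency in [1] and [6], and it is the only tuning that depends on the plant dynamics. The time $t_*$, the number of reversals, and the constants in the almost sure bounds are random.

**Remark 3.** For a static map with $\sigma=0$, we have $\xi_k=\int M_k\,y\,d\tau$, and the loop involves only $\tau$. It can then be run on the clock $\tau=\tau_0+4\lambda(t-t_0)$ for any $\lambda>0$. The path is unchanged, so (ii) persists, and $|\theta-\theta^\star|=O(t^{\beta_1}e^{-\lambda t})$. In this case non-oscillation is compatible with any assigned exponential rate.

We next show that the restriction on $\gamma$ is not a defect of the scheme. Consider the static plants

$$y=c+\langle b,\theta\rangle-\tfrac12|\theta|^2,\qquad (b,c)\in\mathbb R^{n+1}, \tag{9}$$

for which $\theta^\star=b$. Call a controller *admissible* if its reference is continuous, is bounded by a deterministic constant, and depends causally on $Y$ and on an independent random seed. The controller may know $\sigma$ and the form of (9), but not $(b,c)$.

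**Theorem 2.** *Let $n\ge2$ and $\sigma>0$, and apply any admissible controller to (9). For Lebesgue-almost every $(b,c)$, the following implications hold almost surely.*

*(a) If the reference is eventually non-oscillatory, then*
$$\limsup_{T\to\infty}\frac{R(T)}{\sqrt T(\ln T)^{2(n-1)}}=\infty .$$

*(b) If the reference has finitely many reversals and is not constant on any interval, then*
$$\limsup_{T\to\infty}\frac{R(T)}{\sqrt T(\ln T)^{2}}=\infty .$$

**Proof.** See Appendix B. ∎

The proposed scheme is admissible, and the plants (9) with $b\in\operatorname{int}\Theta$ satisfy Assumptions 1–3. The two theorems therefore give an exact threshold.

**Corollary 1.** *Let $n\ge2$ and $\sigma>0$, and let $\Theta$ be compact and convex with nonempty interior. The following are equivalent for a real number $\gamma$.*

1. *Some admissible controller almost surely produces an eventually non-oscillatory reference with $R(T)=O(\sqrt T(\ln T)^\gamma)$ on every plant (9) with $b\in\operatorname{int}\Theta$.*
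2. *$\gamma>2(n-1)$.*

**Remark 4.** If oscillation is allowed, every $\gamma>0$ is attainable in the same almost sure sense, by a scheme of Kiefer–Wolfowitz type. Take a smooth $s:(0,1)\to\mathbb R^n$ with compact support, whose components are orthonormal in $L^2$ and odd about $1/2$. Put $\eta=\gamma/2$ and, on $[\tau_k,\tau_{k+1}]$, use

$$a=e^{-\tau_k/4}\tau_k^{\gamma/2}\,s\Big(\frac{\tau-\tau_k}{\Delta_k}\Big),\qquad M_k=\Delta_k^{-1}s\Big(\frac{\tau-\tau_k}{\Delta_k}\Big).$$

Then $B_k=e^{-\tau_k/4}\tau_k^{\gamma/2}I$, and the constant and quadratic terms in $\xi_k$ vanish by symmetry. Steps 2–4 of Appendix A give (iv), with $q=0$ and $E_k=e^{-\tau_k/4}$. Forbidding oscillation thus raises the exponent from an arbitrarily small value to more than $2(n-1)$.

**Remark 5.** The threshold has a simple interpretation. A non-oscillatory path has a finite budget for turning, so it typically spends less than $1/\ln t$ per unit of logarithmic time. An arc of length $\ell$ then has width at most about $\ell(\ln t)^{-(n-1)}$ in its thinnest direction. Noise requires a width of at least about $t^{-1/4}$ in every direction. The loss per unit time, which is about $\ell^2$, must therefore exceed $t^{-1/2}(\ln t)^{2(n-1)}$.

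## 4 Illustrative examples

Both examples are analytical consequences of the theorems and their proofs.

**Example-1:** The plant used in [6] is

$$\dot x_1=-x_1+x_2,\qquad \dot x_2=x_2+u,\qquad u=-x_1-4x_2+\theta,\qquad y=J(x_1+3x_2),$$

with $J(\theta)=-\theta^4+\frac8{15}\theta^3+\frac56\theta^2+10$. Both closed-loop poles equal $-2$, and $l(\theta)=(\theta/4,\theta/4)$. Assumption 3 holds on $\Theta=[0.1,2]$, with $\theta^\star\approx0.876$ and $J''(\theta^\star)\approx-4.73$. This interval excludes the other local maximum of $J$.

Take $\gamma=r=1$. Then $\eta=1/10$, $a=t^{-1/4}\sqrt{\ln t}$, and $M_k=D^2\psi_k-\frac12D\psi_k$. Under the starting conditions of Theorem 1, and at every noise level, $\theta$ eventually decreases to $\theta^\star$ and $y$ eventually increases to $J(\theta^\star)$. The steady-state control is $-\theta/4$, so $u$ is eventually monotone as well.

**Example-2:** Let $n=2$, with any plant satisfying Assumptions 1–3. Equal exponents would make the excitation a straight line and $B_k$ singular. Take instead $\gamma=r=3$ and $(\beta_1,\beta_2)=(3/2,5/4)$, so that $\eta=1/36$. By (A.7) below, the slope of the path satisfies

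$$\frac{d\theta_2}{d\theta_1}\sim\tau^{-1/4},\qquad D\Big(\frac{d\theta_2}{d\theta_1}\Big)\sim-\tfrac14\tau^{-5/4}.$$

The path eventually turns in one sense only, through a finite total angle. In one unit of $\tau$ it departs from its chord by a distance of order $t^{-1/4}\tau^{1/4}$, just above the noise scale of Remark 5. Other exponents give any $\gamma>2$. By Theorem 2(b), a reference that never rests cannot guarantee $\gamma=2$ under noise, even if any finite number of reversals is allowed.

## 5 Summary, conclusions, and future work

Under Assumptions 1–3 and a slow start near equilibrium, a monotone excitation suffices for exact extremum seeking with any number of inputs, despite plant dynamics and measurement noise. The reference stops oscillating after a finite time. For $n\ge2$ and nonzero noise, this is compatible with a loss $O(\sqrt T(\ln T)^\gamma)$ exactly when $\gamma>2(n-1)$.

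The results are asymptotic. The demodulators contain derivatives of high order, so the constants and the time $t_*$ can be very large. We make no claim about drifting optima or about escaping local maxima.

One gap remains. For references that never rest and are only required to have finitely many reversals, the critical exponent lies between $2$ and $2(n-1)$. This determines it for $n=2$ and leaves it open for $n\ge3$.

## Appendix A. Proof of Theorem 1

The letter $C$ denotes deterministic constants that may change from line to line. By convexity, $\tau_{k+1}^{1+\eta}\ge\tau_k^{1+\eta}+2$. Hence $\tau_k\ge k^{1/(1+\eta)}$ and $\Delta_k\to0$.

**Step 1: the matrices $B_k$.** For $0\le i<n$ and $1\le j\le n$, let

$$V_{ij}=\beta_j(\beta_j-1)\cdots(\beta_j-i+1),\qquad V_{0j}=1 .$$

Row operations turn each leading principal minor of $V$ into a Vandermonde determinant in distinct numbers. All these minors are therefore nonzero.

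Since $L_i(z-\frac14)=(z-\frac14)(z+\frac14)^rz^i$, we have

$$L_i(D)a_j=e^{-\tau/4}L_i(D-\tfrac14)\tau^{\beta_j}=e^{-\tau/4}\tau^{\beta_j-i}\big(-4^{-r-1}V_{ij}+O(1/\tau)\big).$$

Integration by parts gives $(B_k)_{ij}=\int\psi_kL_i(D)a_j\,d\tau$. As $\psi_k$ is a probability density on an interval of length $\Delta_k$,

$$B_k=e^{-\tau_k/4}\operatorname{diag}(\tau_k^{-i})\big(-4^{-r-1}V+o(1)\big)\operatorname{diag}(\tau_k^{\beta_j})\qquad(\tau_k\to\infty).$$

So, if $\tau_0$ exceeds a threshold that depends only on the design parameters, every $B_k$ is invertible. By (3),

$$\|B_k^{-1}\|\le Ce^{\tau_k/4}\tau_k^{\,n-1-\beta_n}=Ce^{\tau_k/4}\Delta_k^{\,q+n+2}. \tag{A.1}$$

**Step 2: the plant lag.** Put $w=x-l(\theta)$ and $G(w,\theta)=F(l(\theta)+w,\theta)$. Then

$$\dot w=G(w,\theta)-l'(\theta)\dot\theta,\qquad G(0,\theta)=0. \tag{A.2}$$

We need the standard estimate for slowly varying systems.

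**Proposition 1.** *For each compact $K\subset\mathbb R^n$ there are $\delta,\nu,\lambda,C>0$ such that the following holds. If $\theta$ is $C^1$ with values in $K$, $|\dot\theta|\le\nu$, and $|w(t_0)|\le\delta$, then $w$ exists for all $t\ge t_0$ and*

$$|w(t)|\le Ce^{-\lambda(t-t_0)}|w(t_0)|+C\int_{t_0}^te^{-\lambda(t-s)}|\dot\theta(s)|\,ds .$$

**Proof.** Let $P(\theta)>0$ solve $A^{\mathsf T}P+PA=-I$. It is smooth in $\theta$. For $|w|\le1$, the function $U=w^{\mathsf T}P(\theta)w$ satisfies

$$\dot U\le-|w|^2+C(|w|+|\dot\theta|)|w|^2+C|w||\dot\theta| .$$

Thus there is $\rho>0$ such that $\dot U\le-2\lambda U+C\sqrt U|\dot\theta|$ whenever $|w|,|\dot\theta|\le\rho$. Comparison for $\sqrt U$ gives the stated bound as long as $|w|\le\rho$. For small $\delta$ and $\nu$, that bound keeps $|w|<\rho$. ∎

Let $K$ be the set of points within distance $1$ of $\Theta$. Whatever the noise does, $\hat\theta$ stays in $\Theta$, and (8) gives $|\dot\theta|\le C(\ln t)^\eta/t$ with $C$ independent of $t_0$ and $\sigma$. Choose $\bar t$ so large that Step 1 applies and that $|a|\le1$ and $|\dot\theta|\le\nu$ for $t\ge\bar t$. The last condition is not needed for a static map.

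From now on, constants may depend on $t_0$ and $\sigma$. By Proposition 1, the loop is defined for all time, $w\to0$, and

$$|y-J(\theta)|\le C\tau^\eta e^{-\tau}. \tag{A.3}$$

**Step 3: the gradient estimate.** During the $k$th measurement phase, Taylor's theorem and (A.3) give

$$y=J(\hat\theta_k)+\langle\nabla J(\hat\theta_k),a\rangle+\tfrac12a^{\mathsf T}\nabla^2J(\hat\theta_k)a+O(e^{-\tau/2}),$$

uniformly in $\hat\theta_k\in\Theta$. We integrate each term against $M_k$.

- The constant term gives zero, because $L_i(0)=0$.
- The linear term gives $B_k\nabla J(\hat\theta_k)$.
- The quadratic term gives $O(e^{-\tau_k/2})$. Indeed, $\beta_j+\beta_{j'}\le r$, so
$$L_i(D)(a_ja_{j'})=e^{-\tau/2}(D-\tfrac12)(D-\tfrac14)^iD^r\tau^{\beta_j+\beta_{j'}}=O(e^{-\tau/2}).$$
- The remainder gives $O(e^{-\tau_k/2}\Delta_k^{-q})$, because $\deg L_i\le q$ implies $|M_k|\le C\Delta_k^{-q-1}$.

The noise contributes the centered Gaussian vector $\zeta_k=\sigma\int M_k(\ln t)\,t^{-1}dW$, for which

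$$\mathbb E|\zeta_k|^2=\sigma^2\int|M_k|^2e^{-\tau}d\tau\le Ce^{-\tau_k}\Delta_k^{-2q-1}.$$

Set $Z_k=e^{\tau_k/2}\Delta_k^{q+1}\zeta_k$. Then $\mathbb E|Z_k|^2\le C\Delta_k$, so $\mathbb P(|Z_k|>1)\le C\exp(-\tau_k^\eta/C)$. These probabilities are summable, and therefore $\sup_k|Z_k|<\infty$ almost surely. Using (A.1), we obtain

$$|B_k^{-1}\xi_k-\nabla J(\hat\theta_k)|\le CE_k(1+|Z_k|),\qquad E_k=e^{-\tau_k/4}\Delta_k^{n+1}. \tag{A.4}$$

**Step 4: convergence and loss.** There is $\mu>0$ such that, on $\Theta$,

$$\langle\nabla J(\theta),\theta-\theta^\star\rangle\le-\mu|\theta-\theta^\star|^2,\qquad|\nabla J(\theta)|\le C|\theta-\theta^\star| .$$

The first bound follows from the Hessian condition near $\theta^\star$ and from compactness elsewhere.

Write $\tilde\theta_k=\hat\theta_k-\theta^\star$ and $\kappa_k=\sqrt{\Delta_k}$. Expanding the square shows that $|\tilde\theta_k+\kappa_k\nabla J(\hat\theta_k)|\le(1-\mu\kappa_k/2)|\tilde\theta_k|$ for all $k$ beyond a deterministic index. The projection is nonexpansive and fixes $\theta^\star$, so (A.4) gives

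$$|\tilde\theta_{k+1}|\le(1-\mu\kappa_k/2)|\tilde\theta_k|+C\kappa_kE_k(1+|Z_k|).$$

Moreover, $E_k/E_{k+1}=1+O(\kappa_k^2)$. Beyond a larger deterministic index, $z_k=|\tilde\theta_k|/E_k$ therefore satisfies

$$z_{k+1}\le(1-\mu\kappa_k/4)z_k+C\kappa_k(1+|Z_k|). \tag{A.5}$$

The right side is a convex combination of $z_k$ and $4C(1+|Z_k|)/\mu$. Hence $z_k$ is bounded almost surely and, by Minkowski's inequality, in $L^2$.

Each differentiation of (8) costs a factor $\Delta_k^{-1}$. Thus, almost surely,

$$D^i(\hat\theta-\theta^\star)=O(e^{-\tau/4}),\qquad 0\le i\le n+1. \tag{A.6}$$

The case $i=0$, together with $w\to0$, proves (i). Finally, $|J(\theta^\star)-y|\le C|\theta-\theta^\star|^2+C\tau^\eta e^{-\tau}$. This is $O(t^{-1/2}(\ln t)^\gamma)$ almost surely and in mean. Integration proves (iv) and the bound on $\mathbb ER(T)$.

**Step 5: absence of oscillation.** Define

$$g_j=-4e^{\tau/4}D\theta_j=\tau^{\beta_j}-4\beta_j\tau^{\beta_j-1}-4e^{\tau/4}D\hat\theta_j .$$

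By (A.6), the last term and its first $n-1$ derivatives are bounded. Since $\beta_j>n-1$,

$$D^ig_j=\tau^{\beta_j-i}\big(V_{ij}+o(1)\big),\qquad 0\le i<n. \tag{A.7}$$

The Wronskian of $g_1,\dots,g_j$ is therefore a power of $\tau$ times a quantity that tends to the $j$th leading principal minor of $V$. All $n$ Wronskians are nonzero after some time $t_*$. By Pólya's criterion, $\langle v,\dot\theta\rangle$ has at most $n-1$ zeros on $[t_*,\infty)$ for every $v\ne0$. By Rolle's theorem, the reference is eventually non-oscillatory.

Only finitely many phases meet $[t_0,t_*]$. On each closed phase, $D\theta$ equals $Da$ plus a polynomial in $\tau$, and so extends holomorphically to a neighborhood of that phase. For $v\ne0$, the function $\langle v,Da\rangle$ is analytic on $(0,\infty)$, is not identically zero, and tends to zero. It is thus not a polynomial, and $\langle v,D\theta\rangle$ does not vanish identically on the phase.

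By Hurwitz's theorem, the number of zeros of $\langle v,D\theta\rangle$ on the phase is locally bounded in $v$. By compactness, it is bounded on the unit sphere. Hence $\langle v,\dot\theta\rangle$ has a uniformly bounded number of zeros on $[t_0,\infty)$, which completes (ii).

**Step 6: monotone signals.** By (A.6), $\dot\theta=O(t^{-1})$ and $\ddot\theta=O(t^{-2})$. Proposition 1 then gives $w=O(t^{-1})$. Differentiating (A.2) and using $\partial_\theta G=O(|w|)$, we find

$$\ddot w=\big(A(\theta^\star)+o(1)\big)\dot w+O(t^{-2}).$$

Since $A(\theta^\star)$ is Hurwitz, $\dot w=O(t^{-2})$. For a smooth $\varphi$, put $\bar\varphi(\theta)=\varphi(l(\theta),\theta)$. The chain rule and (A.7) give

$$\frac d{dt}\varphi(x,\theta)=\langle\nabla\bar\varphi(\theta),\dot\theta\rangle+O(t^{-2}),\qquad\dot\theta_j\sim-\tfrac14t^{-5/4}\tau^{\beta_j}.$$

Suppose $v=\nabla\bar\varphi(\theta^\star)\ne0$, and let $j$ be the first index with $v_j\ne0$. Since $\nabla\bar\varphi(\theta)-v=O(t^{-1/4}\tau^{\beta_1})$, the derivative equals $-\frac14t^{-5/4}\tau^{\beta_j}(v_j+o(1))$. Its sign is eventually constant.

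For $\varphi=h$, we expand $\nabla J$ at $\theta^\star$ and use (i) to obtain

$$\dot y=\tfrac14t^{-3/2}\tau^\gamma\big(-\partial_1^2J(\theta^\star)+o(1)\big).$$

This is eventually positive, and $y\to J(\theta^\star)$ by (i). This proves (iii). ∎

## Appendix B. Proof of Theorem 2

We first show that a path with little oscillation is thin in a direction that can be read from its past. We then show that noise makes such thinness unlikely.

**Proposition 2.** *Let $n\ge2$, and let $\theta$ be bounded and continuous. Suppose that either*

*(a) $\theta$ is eventually non-oscillatory, and $p=n-1$; or*

*(b) $\theta$ has finitely many reversals and is not constant on any interval, and $p=1$.*

*Then there are $s_*$, $C$, and a nonincreasing function $\Phi:[s_*,\infty)\to[0,\infty)$ with the following property. Let $I=[t_-,t_+)$ with $s_*\le t_-<t_+<\infty$, and put $\omega=\Phi(t_-)-\Phi(t_+)$. If $|v|=1$ and $\langle v,\theta\rangle$ takes the same value at $n$ distinct times in $I$, then*

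$$|\langle v,\theta(t')-\theta(t)\rangle|\le C\omega^p|\theta(t')-\theta(t)|\qquad(t,t'\in I). \tag{B.1}$$

**Proof.** *Case (a).* The determinant whose columns are the vectors $(1,\theta(t))$ at $n+1$ distinct times $t\ge t_*$ is nonzero. By continuity, it has constant sign on increasing tuples. Hence any $n$ distinct times $s\ge t_*$ determine, up to a factor, one nonzero affine function that vanishes at the corresponding points $\theta(s)$. Up to one overall sign, its value at $\theta(t)$, $t\ge t_*$, has the sign of $\prod_s(t-s)$.

Fix $t_*\le s_0<\dots<s_n$. For an affine function $A$, write $A[t]=A(\theta(t))$. For a set $S$ of $j$ times greater than $s_n$, where $0\le j\le n$, define the affine function $A_S$ by

$$A_S[t]=0\quad\text{for }t\in S\cup\{s_{j+1},\dots,s_n\},\qquad A_S[s_j]=(-1)^n .$$

All $n$ zeros exceed $s_j$. So $A_S[t]$ has exactly the sign of the product of $t-s$ over these zeros. For $j\ge1$, it follows that

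$$f_j(S):=(-1)^nA_S[s_{j-1}]>0 .$$

Let $|S|=j-1$, and let $t,t'>s_n$ lie outside $S$. The difference $A_{S\cup\{t\}}-A_{S\cup\{t'\}}$ vanishes at the $n$ times in $S\cup\{s_j,\dots,s_n\}$, so it is a multiple of $A_S$. Evaluation at $s_{j-1}$ identifies the multiple:

$$A_{S\cup\{t\}}-A_{S\cup\{t'\}}=\big(f_j(S\cup\{t\})-f_j(S\cup\{t'\})\big)A_S . \tag{B.2}$$

Evaluation at $t'$ shows that this multiple equals $A_{S\cup\{t\}}[t']/A_S[t']$, which has the sign of $t'-t$. Therefore $f_j$ decreases when any element of its argument is increased.

Put $s_*=s_n+1$. For $t\ge s_*$, define

$$\Phi_j(t)=\sup\{f_j(S):S\subset[t,\infty),\ |S|=j\},\qquad\Phi=\Phi_1+\dots+\Phi_n .$$

Comparison with a fixed $j$-element subset of $(s_n,s_*)$ shows that $\Phi_j$ is finite. It is nonincreasing, and $\Phi_j(t_+)\le f_j(S)\le\Phi_j(t_-)$ for $S\subset I$. So the multiple in (B.2) has modulus at most $\omega$ whenever $S\cup\{t,t'\}\subset I$.

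We claim that, for $S\subset I$ with $|S|=j\ge1$ and for distinct $t,t'\in I$,

$$|A_S[t']-A_S[t]|\le C(2\omega)^{j-1}|\theta(t')-\theta(t)| . \tag{B.3}$$

For $j=1$, (B.2) and the boundedness of $f_1$ show that the gradients of $A_{\{s\}}$, $s\ge s_*$, are uniformly bounded. This gives (B.3).

For $j\ge2$, at most two exchanges of single elements turn $S$ into a set $S'\subset I$ that contains $t$ and $t'$. Then $A_{S'}[t]=A_{S'}[t']=0$. By (B.2), each exchange changes the affine function by a multiple, of modulus at most $\omega$, of some $A_{S''}$ with $S''\subset I$ and $|S''|=j-1$. This proves (B.3) by induction.

Now let $S$ consist of the $n$ times in the statement. Then $v=\pm\nabla A_S/|\nabla A_S|$. The function $A_S$ takes the values $0$ and $(-1)^n$ on the path, so $|\nabla A_S|$ is at least the reciprocal of the diameter of the path. Dividing (B.3) by $|\nabla A_S|$ gives (B.1).

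*Case (b).* Let $dz$ be the uniform probability measure on the unit sphere. Put $s_*=t_0$ and

$$\Phi(t)=\pi\int N(\langle z,\theta\rangle;[t,\infty))\,dz .$$

The integrand is bounded and lower semicontinuous in $z$. Reversal numbers are superadditive over adjacent intervals. Hence the set of $z$ for which $\langle z,\theta\rangle$ is not monotone on $I$ has measure at most $\omega/\pi$.

Call $\theta(t')-\theta(t)$, with $t<t'$ in $I$, a chord. If two nonzero chords make an angle $\vartheta$, their projections on $z$ have opposite signs for a set of $z$ of measure $\vartheta/\pi$. Therefore $\vartheta\le\omega$.

Since $n\ge2$, the vector $v$ is orthogonal to some chord. If this chord is nonzero, (B.1) follows with $C=1$. If it is zero, the path leaves a point and returns to it within $I$. Then $\langle z,\theta\rangle$ is not monotone for almost every $z$, so $\omega\ge\pi$ and (B.1) is trivial. ∎

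Now draw $(b,c)$ from the standard Gaussian law on $\mathbb R^{n+1}$, independently of the noise and the seed. Let $\mathbb P$ denote the joint law. Let $\mathcal F_T$ be generated by the seed and the measurements up to time $T$.

**Proposition 3.** *There is a deterministic constant $C_0$ such that, for all $T\ge2t_0$, all $\varepsilon>0$, and every $\mathcal F_T$-measurable unit vector $v$,*

$$\mathbb P\Big(\int_{t_0}^T\langle v,\theta-b\rangle^2dt\le\varepsilon\sqrt T\Big)\le C_0\big(\varepsilon+\sqrt\varepsilon\,T^{-1/4}\big).$$

**Proof.** The reference is bounded, so Girsanov's formula gives the likelihood

$$\exp\Big(\sigma^{-2}\int_{t_0}^Ty\,dY-\tfrac12\sigma^{-2}\int_{t_0}^Ty^2dt\Big).$$

By (9), $y$ is affine in $(b,c)$. The conditional law of $(b,c)$ given $\mathcal F_T$ is therefore Gaussian, with inverse covariance

$$\Lambda=I+\sigma^{-2}\int_{t_0}^T(\theta,1)(\theta,1)^{\mathsf T}dt .$$

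Let $\bar\theta$ be the mean of $\theta$ over $[t_0,T]$, and let $\Sigma=\int_{t_0}^T\langle v,\theta-\bar\theta\rangle^2dt$. Put $z=(v,-\langle v,\bar\theta\rangle)$ and $z'=(v,0)$. By the Cauchy–Schwarz inequality,

$$1=\langle z,z'\rangle^2\le(z^{\mathsf T}\Lambda z)(z'^{\mathsf T}\Lambda^{-1}z')=\big(|z|^2+\sigma^{-2}\Sigma\big)\operatorname{Var}\big(\langle v,b\rangle\mid\mathcal F_T\big).$$

So the conditional density of $\langle v,b\rangle$ is at most $C(1+\sqrt\Sigma)$, with $C$ deterministic. Also,

$$\int_{t_0}^T\langle v,\theta-b\rangle^2dt=\Sigma+(T-t_0)\langle v,\bar\theta-b\rangle^2 .$$

The event in the statement thus implies both $\Sigma\le\varepsilon\sqrt T$ and $|\langle v,b-\bar\theta\rangle|\le\sqrt{2\varepsilon}\,T^{-1/4}$. The first condition is $\mathcal F_T$-measurable. Where it holds, the second has conditional probability at most $C\sqrt\varepsilon\,T^{-1/4}(1+\sqrt\varepsilon\,T^{1/4})$. ∎

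**Completion of the proof.** Let $I_k=[e^{k-1},e^k)$, for integers $k\ge k_0\ge1$ with $e^{k_0-1}\ge2t_0$. Choose measurably a unit vector $v_k$ such that $\langle v_k,\theta\rangle$ takes the same value at the $n$ times $e^{k-j/n}\in I_k$, $1\le j\le n$. This is possible because only $n-1$ linear conditions are imposed. The vector $v_k$ is $\mathcal F_{e^k}$-measurable. Define

$$Q_k=e^{-k/2}\int_{t_0}^{e^k}\langle v_k,\theta-b\rangle^2dt .$$

Consider an outcome for which implication (a) or (b) of Theorem 2 fails. Then Proposition 2 applies with the corresponding $p$, and

$$R(T)=\tfrac12\int_{t_0}^T|\theta-b|^2dt=O\big(\sqrt T(\ln T)^{2p}\big).$$

Until (B.5), constants may depend on this outcome.

Choose $i_0\ge k_0$ with $e^{i_0-1}\ge s_*$. For $i,k\ge i_0$, put

$$\omega_i=\Phi(e^{i-1})-\Phi(e^i),\qquad d_k=\sum_{i\ge i_0}e^{-|i-k|/(8p)}\omega_i .$$

Since $\sum_i\omega_i<\infty$, also $\sum_kd_k<\infty$.

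The smallest interval containing $I_k\cup I_i\cup I_{i+1}$ is a union of intervals $I_j$ with $|j-k|\le|i-k|+1$. The drop of $\Phi$ across it is therefore at most $e^{(|i-k|+1)/(8p)}d_k$. By (B.1),

$$|\langle v_k,\theta(t')-\theta(t)\rangle|\le Ce^{|i-k|/8}d_k^p\,|\theta(t')-\theta(t)|\qquad(t,t'\in I_i\cup I_{i+1}). \tag{B.4}$$

Let $\rho_i$ be the root mean square of $|\theta-b|$ on $I_i$. The loss bound gives $\rho_i\le Ce^{-i/4}i^p$. Choose $t_i\in I_i$ with $|\theta(t_i)-b|\le\rho_i$. Then $\theta(t_i)\to b$, so for $t\in I_i$,

$$\theta(t)-b=\big(\theta(t)-\theta(t_i)\big)+\sum_{j\ge i}\big(\theta(t_j)-\theta(t_{j+1})\big).$$

Apply (B.4) to each term. For $i_0\le i\le k$, the root mean square of $\langle v_k,\theta-b\rangle$ on $I_i$ is at most

$$Cd_k^p\sum_{j\ge i}e^{|j-k|/8}e^{-j/4}j^p\le C(kd_k)^pe^{(k-i)/8}e^{-i/4}.$$

Here we used $|j-k|\le(k-i)+(j-i)$ and $j\le k(1+j-i)$. Square this bound, multiply by $|I_i|\le e^i$, and sum over $i$. The initial interval $[t_0,e^{i_0-1}]$ contributes a bounded amount to the integral. Hence

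$$Q_k\le Ce^{-k/2}+C(kd_k)^{2p}\sum_{i\le k}e^{-(k-i)/4}\le Ce^{-k/2}+C(kd_k)^{2p}. \tag{B.5}$$

Fix $\varepsilon>0$. By (B.5), for large $k$ the inequality $Q_k>\varepsilon$ forces $d_k$ to exceed a fixed positive multiple of $1/k$. Since $\sum_kd_k<\infty$, the sum of $1/k$ over such $k$ is finite. The harmonic series diverges, so on the outcome considered,

$$X_K^\varepsilon:=\frac{\sum_{k=k_0}^Kk^{-1}\mathbf 1\{Q_k\le\varepsilon\}}{\sum_{k=k_0}^Kk^{-1}}\longrightarrow1\qquad(K\to\infty).$$

On the other hand, Proposition 3 gives $\limsup_K\mathbb EX_K^\varepsilon\le C_0\varepsilon$. By Fatou's lemma, $\mathbb P(X_K^\varepsilon\to1)\le C_0\varepsilon$.

Every outcome that violates (a) or (b) therefore lies in the event $\bigcap_{j\ge1}\{X_K^{1/j}\to1\}$, which has probability zero. The Gaussian law of $(b,c)$ has a positive density. By Fubini's theorem, this event has probability zero for Lebesgue-almost every fixed $(b,c)$. ∎
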